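# Distillation Squares the Error: Optimal Characteristic Learning from a Teacher That Only Memorizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distilled generator is usually assumed to be no better than its teacher. We show that least-squares characteristic fitting can be better by a polynomial factor, even when the teacher outputs nothing but its $n$ training points. The teacher is the exact probability flow of the empirical measure, whose Wasserstein-2 error in dimension $d$ is at least of order $n^{-1/d}$. For targets with an $r$-Hölder log-density relative to a Gaussian, a $K$-step student fitted to its trajectories has error
$$n^{-\frac{r+1}{2r+d}}+\frac{n^{-2/d}}{K}$$
up to logarithmic factors. The first term is the minimax rate. The second is the square of the teacher's error scale, divided by the number of steps, and it is sharp for this student. For one step, no student architecture can improve on it. One-step distillation of a memorizing teacher can therefore be minimax optimal exactly when $r(d-4)\le d$. The proof rests on a quantitative homogenization theorem for the probability flow of a finite data set.

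## 1. Introduction

Diffusion and flow-based models generate a sample by integrating a differential equation, which takes many network evaluations. Distillation removes this cost by training a student to reproduce the jumps of a teacher's trajectories [2–5].

Ding et al. [1] formulate distillation as least-squares regression on the characteristics of the continuity equation. They bound the error of the student by the error of the teacher plus a fitting error. They interpret the teacher as a bottleneck, and suggest adversarial training as a way past it. Their experiments also show that a few steps work better than one, which their bound does not explain. Two questions remain:

> *Can a student trained only by least squares on a teacher's trajectories be much better than that teacher? If so, where is the limit for one step, and what do further steps gain?*

We answer both questions for the teacher that minimizes the empirical denoising risk without constraint. This teacher sends almost every seed to a training point. All the generalization we prove is therefore produced by distillation.

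### 1.1. Contributions

1. We prove that characteristic fitting improves polynomially on the memorizing teacher, for every smoothness $r>0$ and every dimension $d\ge3$ (Theorem 3.3). The guarantee concerns the final output, without early stopping or averaging over time.
2. We identify the limit of one-step distillation. A barrier of order $n^{-2/d}$ holds for every architecture, and our student matches it (Theorem 3.4 and Corollary 3.5).
3. We prove that $K$ steps divide this term by $K$, with a matching lower bound for our student. The semi-group property transfers the gain back to a one-step generator (Corollary 3.7).
4. We derive a second-order expansion of the teacher's flow map in a weak sense (Theorem 3.2). It covers the noise levels at which trajectories collapse onto individual data points.

### 1.2. Main Results

Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$. We observe independent samples $Y_1,\dots,Y_n$ from a target $\mu$ and write $\mu_n$ for their empirical measure.

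**Assumption 1.** The prior is $\gamma=\mathcal N(0,I_d)$, with $d\ge2$.

**Assumption 2.** For some $r,\sigma,M>0$, the target has density $\rho=e^V\varphi_\sigma$, where
$$\sup_x\|V-V(x)\|_{C^r(B(x,1))}\le M.$$

We denote this class of targets by $\mathcal P_r$. Table 1 summarizes the results.

**Table 1.** Wasserstein-2 errors over $\mathcal P_r$, up to logarithmic factors.

| Generator | Error | Reference |
|---|---|---|
| Memorizing teacher | at least $n^{-1/d}$ | Theorem 3.4(a) |
| Best student regressed on the teacher's one-step map | $n^{-\frac{r+1}{2r+d}}+n^{-2/d}$ | Theorems 3.3, 3.4(b,c) |
| Our $K$-step student | $n^{-\frac{r+1}{2r+d}}+n^{-2/d}/K$ | Theorems 3.3, 3.4(c,d) |
| Best estimator of any kind | $n^{-\frac{r+1}{2r+d}}$ | Theorem 3.4(c), Corollary 3.7 |

### 1.3. Preliminaries and Notations

The space $C^r$ consists of functions with bounded derivatives up to order $\lceil r\rceil-1$, the highest ones being Hölder of order $r-\lceil r\rceil+1$. We write $m_2(\nu)=\int|x|^2d\nu$ and
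$$\bar r=\min\{r,1\},\qquad L=\log n,\qquad \tau=n^{-3}.$$

Constants $c,C>0$ depend only on $d,r,\sigma,M$, and $n$ is large in terms of these parameters. The notation $a\lesssim b$ means $a\le L^Cb$. The notation $a\asymp b$ means $cb\le a\le Cb$, without logarithms.

A quantity is *negligible* if it is $O(n^{-D})$ for every $D$, uniformly in the other variables. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. An intersection of polynomially many such events again holds w.o.p.

### 1.4. Organization

Section 2 defines the teacher and the student. Section 3 states the convergence analysis, and Section 4 concludes. Related work and the main proofs are in the appendices.

## 2. Characteristic Learning from a Memorizing Teacher

### 2.1. Characteristics and Probability Flow ODE

We index the interpolant by a noise level $s\in[0,2]$. For independent $Z\sim\gamma$ and $Y\sim\mu$, let
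$$X_s=\alpha_sZ+\beta_sY,\qquad \alpha_s=\min\{s,1\},\quad\beta_s=\min\{2-s,1\}.$$
Put $k_s(x,y)=\varphi_{\alpha_s}(x-\beta_sy)$. Let $v_s(x|y)=(x-y)/s$ for $s\le1$, and $v_s(x|y)=-y$ for $s>1$. The density $\rho_s$ and the velocity $v_s$ are given by
$$\rho_s(x)=\int k_s(x,y)\,d\mu(y),\qquad \rho_s(x)v_s(x)=\int k_s(x,y)v_s(x|y)\,d\mu(y).\tag{2.1}$$

The flow map $g_{a,b}$ solves $\partial_bg_{a,b}=v_b\circ g_{a,b}$ with $g_{a,a}=\mathrm{id}$. It transports $\rho_a$ to $\rho_b$. Generation runs from level $2$ to level $0$, and the ideal generator is $G^*=g_{2,0}$.

This schedule is only a convenience. For any schedule, the derivative of $x/\alpha$ with respect to $\beta/\alpha$ along a characteristic is the denoiser, which depends only on these two ratios. Hence $G^*$ is also the end-to-end map of the linear and Föllmer interpolants in [1].

### 2.2. The Memorizing Teacher

Replacing $\mu$ by $\mu_n$ in (2.1) defines $\rho^n_s$, $v^n_s$ and the flow $g^n_{a,b}$. This is the result of minimizing the denoising risk on the training set over all measurable functions, with noise and time integrated out.

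Since $\|v^n_s\|_{L^2(\rho^n_s)}\le\sqrt d$ for $s\le1$, the limit $g^n_{a,0}$ exists almost everywhere and in $L^2(\rho_a^n)$. The teacher $G^n=g^n_{2,0}$ satisfies $G^n_\sharp\gamma=\mu_n$.

### 2.3. Characteristic Fitting

Set $h=n^{-1/(2r+d)}$. For $j\in\mathbb Z^d$, let $B_j$ be the tensor-product B-spline of mesh $h$ and coordinate degree $\lceil r\rceil+2$, centered at $hj$. The student class is
$$\mathscr G=\Big\{\sum_{\|hj\|_\infty\le L}c_jB_j:\ c_j\in\mathbb R^d\Big\}.$$
B-splines are sums of products of truncated powers. Thus $\mathscr G$ consists of ReLU/ReQU networks of constant depth with $\lesssim h^{-d}$ weights, of which only the output layer is trained.

Fix $1\le K\le n$. Put $\theta=K^{-1}\log(2/\tau)$, let $s_k=2e^{-k\theta}$ for $k<K$, and let $s_K=0$.

**Algorithm 1 (Training and sampling).**

1. For $k=0,\dots,K-1$, fit the teacher's jump by least squares:
$$\widehat g_k=\arg\min_{g\in\mathscr G}\ \mathbb E_Z\big|g(g^n_{2,s_k}(Z))-g^n_{2,s_{k+1}}(Z)\big|^2.$$
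2. Define $\bar g_k(x)$ by clipping each coordinate of the displacement $\widehat g_k(x)-x$ at $\pm L^2(s_k-s_{k+1})$.
3. Generate with $\widehat G_K=\bar g_{K-1}\circ\dots\circ\bar g_0$.

Teacher trajectories require no new data, so we take the expectation over $Z$ exactly. The student sees the data only through these trajectories.

## 3. Convergence Rates Analysis

Assumptions 1 and 2 are in force throughout.

### 3.1. Discussion of the Assumptions

Assumption 2 allows multimodal targets and non-differentiable densities. It contains the Gaussian convolutions $\mathcal N(0,\sigma^2I_d)*\nu$ of [1], where $\nu$ is supported in $[0,1]^d$. For these targets
$$V(x)=\log\int e^{(u\cdot x-|u|^2/2)/\sigma^2}d\nu(u).$$
The derivatives of $V$ are cumulants of a bounded vector, so the assumption holds for every $r$.

### 3.2. Regularity of the Probability Flow

**Proposition 3.1.** Let $0<s\le2$ and $a,b\in[0,2]$.

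(a) We have $|v_s(x)|\le Cs^{\bar r}(1+|x|)$, $|\nabla v_s|\le Cs^{\bar r-1}$ and $|\nabla^2v_s|\le Cs^{-2}$.

(b) The map $g_{a,b}$ is $C$-Lipschitz. For $a,b>0$,
$$|\nabla g_{a,b}-I|\le C|a^{\bar r}-b^{\bar r}|,\qquad|\nabla^2g_{a,b}|\le C/\min\{a,b\}.$$
If $\tau\le b<a$, then $\|\nabla g_{a,b}-I\|_{C^r}\lesssim\log(a/b)$.

(c) We have $\rho_b(g_{a,b}(x))\asymp\rho_a(x)$ and $ce^{-C|x|^2}\le\rho_a(x)\le Ce^{-c|x|^2}$. If $|x|\le CL$ and $|x'-x|\le1/L$, then $\rho_a(x')\asymp\rho_a(x)$.

By (c), the *local spacing*
$$\ell_s(x)=\min\{1,(n\rho_s(x))^{-1/d}\}$$
changes by at most a constant factor along a characteristic. It measures the distance between data points near the endpoint of that characteristic.

### 3.3. Analysis for the Teacher

Put $e_s=v^n_s-v_s$. Differentiating $g_{s,b}(g^n_{a,s}(y))$ in $s$ gives the Alekseev–Gröbner formula
$$g^n_{a,b}(y)-g_{a,b}(y)=\int_a^b(\nabla g_{s,b}\,e_s)(g^n_{a,s}(y))\,ds,\qquad a,b>0.\tag{3.1}$$
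The error $e_s$ is a nonlinear function of the data. Its flux, however, is a centered empirical average:
$$J_s(x):=\rho^n_s(x)e_s(x)=\frac1n\sum_{i=1}^nk_s(x,Y_i)\big(v_s(x|Y_i)-v_s(x)\big),\qquad\mathbb EJ_s(x)=0.$$

For $b<a$ and a scalar test function $\phi$, a change of variables in (3.1) yields
$$\mathcal D(\phi):=\int\phi\,(g^n_{a,b}-g_{a,b})\,\rho^n_a\,dx=-\int_b^a\!\!\int(\phi\circ g^n_{s,a})\,\nabla g_{s,b}\,J_s\,dx\,ds.\tag{3.2}$$
Let $\mathcal L(\phi)$ be the right-hand side with $g^n_{s,a}$ replaced by $g_{s,a}$. It is an average of $n$ independent centered vectors.

We call $\phi$ an *$R$-bump at $x$* if it is supported in $B(x,CR)$ and $|\nabla^m\phi|\le CR^{-m}$ for $m=0,1,2$.

**Theorem 3.2 (Weak expansion of the teacher).** There is a constant $A$ with the following property. Let $\tau\le b<a\le2$ with $\theta=\log(a/b)\ge1/n$. For $x\in\mathbb R^d$ and $R>0$, put $\ell=\ell_a(x)$ and $\eta=(\ell/R)^{d/2}$. Suppose that
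$$L^AR^{\bar r}\le\eta\le L^{-A}.\tag{3.3}$$
Then for each deterministic $R$-bump $\phi$ at $x$, w.o.p.,
$$\frac{|\mathcal D(\phi)-\mathcal L(\phi)|}{\rho_a(x)R^d}\lesssim\theta^2\,\eta\Big(\frac{\ell^2}R+R\eta\Big).$$

Condition (3.3) says that a window of radius $R$ contains many data points, but too few to detect the variation of the density. For $r\ge1$ and $d\ge4$, the largest admissible $R$ gives the bound $\theta^2\ell^2$.

A Taylor expansion of $\phi$ alone would give $\theta^2\ell^2/R$, which is too large for the minimax rate when $d>4$. The extra factor $\eta$ comes from cancellation in the quadratic term.

### 3.4. Analysis for the Characteristic Generator

**Theorem 3.3 (Upper bound).** For every $\mu\in\mathcal P_r$ and $1\le K\le n$,
$$\mathbb E\,W_2^2\big((\widehat G_K)_\sharp\gamma,\mu\big)\le\mathbb E\|\widehat G_K-G^*\|^2_{L^2(\gamma)}\le(\log n)^C\Big(n^{-\frac{r+1}{2r+d}}+\frac{n^{-2/d}}K\Big)^2.$$
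For $K=1$, the bound also holds without clipping.

**Theorem 3.4 (Lower bounds).**

(a) For every $\mu\in\mathcal P_r$ and every sample, $W_2(G^n_\sharp\gamma,\mu)\ge cn^{-1/d}$.

(b) Let $\widehat g\in L^2(\gamma)$ be any data-dependent map whose distillation loss cannot be lowered by shrinking it:
$$\|\widehat g-G^n\|_{L^2(\gamma)}\le\|t\widehat g-G^n\|_{L^2(\gamma)}\quad\text{for all }t\in[0,1].\tag{3.4}$$
Then $\mathbb E\,W_2(\widehat g_\sharp\gamma,\mu)\ge cn^{-2/d}$ for every $\mu\in\mathcal P_r$.

(c) Every estimator $\widehat\mu$ satisfies $\sup_{\mu\in\mathcal P_r}\mathbb E\,W_2(\widehat\mu,\mu)\ge cn^{-(r+1)/(2r+d)}$.

(d) If $\mu=\mathcal N(0,\sigma^2I_d)$ and $n^{-2/d}/K\ge n^{-(r+1)/(2r+d)}$, then
$$\mathbb E\,W_2((\widehat G_K)_\sharp\gamma,\mu)\ge cn^{-2/d}/K.$$

Condition (3.4) holds for the least-squares minimizer over any class closed under multiplication by $t\in[0,1]$. This includes networks of any size with norm or Lipschitz constraints. It also holds at every stationary point of the loss for a network with a trainable affine output layer.

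### 3.5. Applications

**Corollary 3.5 (Threshold for one step).** A one-step student satisfying (3.4) can attain the minimax rate over $\mathcal P_r$, up to logarithms, if and only if $r(d-4)\le d$. This covers all $r\le1$ in every dimension, and all $r$ when $d\le4$.

*Proof.* The condition is equivalent to $(r+1)/(2r+d)\le2/d$. Apply Theorems 3.3 and 3.4(b,c). ∎

**Corollary 3.6 (Gaussian convolutions).** For the targets of [1], the one-step student with a suitable $r$ satisfies $\mathbb EW_2^2\lesssim n^{-4/d}$ when $d\ge5$. When $2\le d\le4$, it satisfies $\mathbb EW_2^2=O(n^{-1+\epsilon})$ for any prescribed $\epsilon>0$.

*Proof.* Take $r$ large in Theorem 3.3. ∎

For comparison, [1] obtains $n^{-4/(3(d+3))}$ for a time-averaged squared distance, using a regularized teacher.

**Corollary 3.7 (Use of the semi-group property).** Let $\widetilde G\in\mathscr G$ be the least-squares fit of the composition $\widehat G_K$ in $L^2(\gamma)$. This one-step generator satisfies the bound of Theorem 3.3. For $K\ge\sqrt n$, it is minimax optimal up to logarithms for all $r$ and $d$.

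*Proof.* Orthogonal projection is a contraction, so
$$\|\widetilde G-G^*\|\le\|\widehat G_K-G^*\|+\operatorname{dist}(G^*,\mathscr G).$$
The last term is $\lesssim h^{r+1}$ by Proposition 3.1 and the spline approximation property (S3) in Appendix E. ∎

## 4. Conclusions and Future Work

For a memorizing teacher, the error that limits distillation is the square of the teacher's error. The first-order part averages out like sampling noise. The second-order part persists because regression discards residual variance, and $K$ shorter jumps discard $K$ times less of it in total.

These results contradict no theorem of [1], whose bounds are upper bounds for a different teacher. They show that the bottleneck is not a property of characteristic fitting itself.

Our upper bound uses exact teacher trajectories and spline networks, and its constants and logarithmic powers depend on the dimension. We have not treated deep students trained by gradient descent, or singular targets. The lower bound holds for all architectures only when $K=1$.

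## Outline of the Appendices

Appendix A discusses related work. Appendix B proves Proposition 3.1, and Appendix C controls individual teacher trajectories. Appendices D, E and F prove Theorems 3.2, 3.3 and 3.4.

## Appendix A. Related Work

### A.1. Distillation and memorization

Statistical guarantees for one-step models are given in [1, 6–8]. They accumulate the errors of the successive estimation and fitting stages, or train without a teacher. Jiang and Zou [9] study how consistency distillation affects memorization. To our knowledge, no earlier result gives a sharp Wasserstein rate for regression on the trajectories of a memorizing teacher.

The empirical flow can also be regularized directly, by smoothing its score [10] or by stopping it early, which gives a kernel density estimator [11]. Here the teacher is left unchanged and runs until it reaches a training point.

The exponent $(r+1)/(2r+d)$ is known for related smoothness classes. It is attained, or nearly attained, by wavelet estimators [12], diffusion models [13] and adversarial generators [14]. What is new here is that it can be reached by imitating a polynomially worse generator, together with the exact range in which this is possible.

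### A.2. Error analysis for empirical transport maps

Chewi, Eichinger and Pooladian [15] prove near-Lipschitz stability of the flow map when one target is regular. Such estimates control $\|G^n-G^*\|_{L^2(\gamma)}$, which cannot be smaller than $cn^{-1/d}$. Proposition 3.1 is of a known type; see [16].

The closest ideas come from optimal matching. Heat smoothing and linearization appear in [17], and [18, 19] compare averaged optimal displacements with a linear field. Those arguments use optimality of the transport, which the probability flow lacks. We use instead the exact linearity of $J_s$ and the locality of the flow in the noising direction. The Poisson, spline and testing tools are classical [20–23].

## Appendix B. Proof of Proposition 3.1

Put $f=e^V$ and
$$\Delta_s=\alpha_s^2+\sigma^2\beta_s^2,\quad c_s=\frac{\sigma^2\beta_s}{\Delta_s},\quad\varsigma_s=\frac{\sigma\alpha_s}{\sqrt{\Delta_s}}\asymp s,\quad F_s=f*\varphi_{\varsigma_s}.$$
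Completing the square gives
$$\rho_s(x)=\varphi_{\sqrt{\Delta_s}}(x)F_s(c_sx),\qquad\mathbb E[Y|X_s=x]=c_sx+\varsigma_s^2(\nabla\log F_s)(c_sx).\tag{B.1}$$
Hence $v_s(x)=\kappa_sx+\kappa_s'(\nabla\log F_s)(c_sx)$, with $|\kappa_s|+|\kappa'_s|\le Cs$.

Assumption 2 implies $|V(x)-V(x')|\le M(1+|x-x'|)$. It follows that $F_s\asymp f$, and that $|V(0)|\le C$ by normalization. The assumption also gives
$$|f(x+z)-f(x)|\le C|z|^{\bar r}e^{M|z|}f(x),\qquad\|f(\cdot+z)\|_{C^r(B(x,1))}\le Ce^{M|z|}f(x).$$
Place the derivatives of $F_s$ on the Gaussian kernel, whose derivatives integrate to zero. Then
$$|\nabla^mF_s|\le Cs^{\bar r-m}f\quad(m=1,2,3),\qquad\|\nabla^mF_s\|_{C^r(B(x,1))}\le Cs^{-m}f(x)\quad(m=0,1,2).$$
The first bound proves (a). Since $C^r$ is an algebra, the second gives $\|\nabla v_s\|_{C^r}\le C/s$.

We have $\int_0^2\|\nabla v_s\|_\infty ds\le C$. Grönwall's inequality therefore gives the first three claims in (b).

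For the last claim, differentiate $\partial_s\nabla g_{a,s}=(\nabla v_s\circ g_{a,s})\nabla g_{a,s}$ repeatedly, ending with a Hölder quotient. At each order the highest derivative appears linearly, with coefficient $\nabla v_s$. The other terms are at most $C/s$ times a polynomial in the lower-order norms. Induction gives the bound $C\theta(1+\theta)^C$, where $\theta=\log(a/b)\le4L$.

The first claim in (c) follows from the bounds on the Jacobians, and by continuity at level $0$. The others follow from (B.1). ∎

## Appendix C. Properties of the Teacher's Trajectories

For a finite set $\xi\subset\mathbb R^d$ and $0<s\le1$, define
$$v^\xi_s(x)=\sum_{y\in\xi}\pi_y(x)\frac{x-y}s,\qquad\pi_y(x)\propto e^{-|x-y|^2/2s^2},\quad\sum_y\pi_y=1.$$
Let $g^\xi$ be its flow. When $\xi$ is the data set, these are $v^n$ and $g^n$.

**Lemma C.1 (Locality).** Let $|\xi|\le n^2$ and $y\in\xi$.

(a) We have $|v_s^\xi(x)|\le|x-y|/s+2\sqrt L$ for all $x$ and $0<s\le1$.

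(b) Let $|w|\le L$, $\tau\le s\le u\le1$ and $x_t=g^\xi_{s,t}(y+sw)$. Then $|x_t-y|\le L^2t$ and $|\dot x_t|\le L^2$ on $[s,u]$. Replacing $\xi$ by $\xi\cap B(y,L^3u)$ changes $(x_u,\dot x_u)$ negligibly.

*Proof.* Let $E_{y'}=|x-y'|^2/2s^2$, and let $H(\pi)\le2L$ be the entropy of $\pi$. Then
$$\sum_{y'}\pi_{y'}E_{y'}=H(\pi)-\log\sum_{y'}e^{-E_{y'}}\le2L+E_y.$$
This proves (a). Moreover $s\nabla v^\xi_s=I-\operatorname{Cov}_\pi/s^2$. Hence $\nabla v^\xi_s\preceq I/s$ everywhere, and $|\nabla v_s^\xi|\le2L^4/s$ on $B(y,L^2s)$.

By (a), the derivative of $|x_t-y|/t$ is at most $2\sqrt L/t$. This ratio therefore stays below $L+6L^{3/2}$, which gives the first two claims in (b). They also hold for the trajectory $x_t'$ of the restricted set.

For $x\in B(y,L^2t)$, each removed point $y'$ has $|x-y'|/t\ge L^3/2$ and weight at most $\exp(L^4/2-|x-y'|^2/2t^2)$. The two velocity fields thus differ on this ball by a negligible amount $\delta$. The one-sided bound on $\nabla v^\xi_t$ gives
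$$\frac d{dt}\frac{|x_t-x_t'|}{t}\le\frac\delta t.$$
So $|x_u-x_u'|$ is negligible. The local bound on $|\nabla v^\xi_u|$ gives the same conclusion for the velocities. ∎

**Lemma C.2 (Concentration).** There is a constant $A_0\ge1$ such that the following event $\Omega$ holds w.o.p. First, $\max_i|Y_i|\le L$. Second, whenever $s\in[\tau,2]$ and $N:=ns^d\rho_s(x)\ge L^{A_0}$,
$$|\rho^n_s(x)/\rho_s(x)-1|\le\tfrac12,\qquad|e_s(x)|+s|\nabla e_s(x)|\lesssim N^{-1/2}.$$

*Proof.* The Gaussian tail bound gives the first claim. It also shows that the points in the second claim satisfy $|x|\le C\sqrt L$.

For $|y|\le L$, each of
$$k_s,\qquad k_sv_s(x|y),\qquad s\nabla_xk_s,\qquad s\nabla_x\big(k_sv_s(x|y)\big)$$
is $\lesssim k_s(x,y)$ in norm, up to a negligible term. Truncation at $|y|\le L$ changes their means negligibly. Since $k_s\le Cs^{-d}$ and $\mathbb Ek_s(x,Y)=\rho_s(x)$, Bernstein's inequality bounds the four empirical deviations by $\lesssim\rho_s(x)N^{-1/2}$, w.o.p.

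The summands have polynomial Lipschitz constants in $(s,x)$ on each of $[\tau,1]$ and $(1,2]$. A net therefore makes the bounds uniform. For large $A_0$, the quotient rule gives the claim. ∎

Call $x$ *regular at level $s$* if $|x-\beta_sY_i|\le L\alpha_s$ for some $i$. On $\Omega$, regular points satisfy $|x|\le2L$ and $|v^n_s(x)|\le2L$. The integral of $(1+|v_s|+|v^n_s|)\rho^n_s$ over the remaining points is negligible, by the Gaussian tail of each kernel.

Define
$$\omega_\ell(s)=\min\{1,(\ell/s)^{d/2}\}.$$
Since $d\ge2$, we have $s\,\omega_\ell(s)\le\ell$.

**Lemma C.3 (Error along a trajectory).** There is a constant $A_1$ such that the following holds on $\Omega$. Let $(y_u)_{s\le u\le a}$ be a teacher trajectory with $s\ge\tau$, and let $\ell=\ell_{u_0}(y_{u_0})$ for some $u_0\in[s,a]$. If $y_s$ is regular at level $s$, or if $s\ge L^{A_1}\ell$, then
$$|e_u(y_u)|\lesssim\omega_\ell(u)\qquad(s\le u\le a).$$

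*Proof.* Suppose $y_s$ is regular. Lemma C.1, together with $|v^n_u|\le L$ for $u>1$, gives $|e_u(y_u)|\le CL^2$ throughout. This settles the case $\ell>2L^{-A_1}$.

Under either hypothesis we may therefore assume $\ell\le2L^{-A_1}$. Follow the trajectory from $u_0$, in either direction, as long as
$$|y_u-g_{u_0,u}(y_{u_0})|\le1/L.$$
In this range, $nu^d\rho_u(y_u)\asymp(u/\ell)^d$. Consequently $|e_u(y_u)|\le L^{C_1}\omega_\ell(u)$, with $C_1$ independent of $A_1$. For $u\ge L^{A_0}\ell$ this is Lemma C.2. Smaller $u$ occur only in the regular case, provided $A_1\ge A_0$, and there the bound $CL^2$ applies.

By (3.1), the displayed distance is at most $CL^{C_1}\int_\tau^2\omega_\ell\le L^{C_1+2}\ell$. This is less than $1/(2L)$ for large $A_1$, so the range is all of $[s,a]$. ∎

We record two consequences on $\Omega$. Both hold for $0\le\phi\le1$, up to negligible additive terms:
$$\int\phi\,|g^n_{a,b}-g_{a,b}|\,\rho^n_a\lesssim\log(a/b)\int\phi\,\ell_a\,\rho^n_a\qquad(\tau\le b<a),\tag{C.1}$$
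$$\int\phi\,|g^n_{a,b}-g^n_{a,b'}|\,\rho^n_a\le2L|b-b'|\int\phi\,\rho^n_a\qquad(0\le b,b'\le a).\tag{C.2}$$
For (C.1), use (3.1), discard the irregular points at each level, and apply Lemma C.3 with $u_0=a$. For (C.2), integrate the speed in the same way.

## Appendix D. Proof of Theorem 3.2

Write $\omega=\omega_\ell$, $\eta=\omega(R)$ and $\Lambda=\ell^2+R^2\eta$. We repeatedly use
$$s\omega(s)\le\ell,\qquad s^2\omega(s)\le\Lambda\ \ (s\le R),\qquad s\omega(s)\le R\eta\ \ (s\ge R).\tag{D.1}$$

### D.1. Homogeneous data

Fix a point $x_0$, an intensity $\lambda=\ell^{-d}\le Cn$ and a radius $R\in[\ell,1]$. Fix levels $\tau\le b<a'\le R$ and a number $\theta$ with $\max\{1/n,\log(a'/b)\}\le\theta\le4L$. Let $\psi$ be a deterministic $R$-bump at $x_0$, and let $\mathcal W=B(x_0,L^4R)$.

For a finite set $\xi$, put
$$p_s=\lambda^{-1}\sum_{y\in\xi}\varphi_s(\cdot-y),\qquad q_s=p_sv^\xi_s=-s\nabla p_s,$$
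$$\mathcal T_u(\zeta)=\int_b^u\!\!\int(\zeta\circ g^\xi_{s,u})\,q_s\,dx\,ds,\qquad Q=\mathcal T_{a'}(\psi)-\int_b^{a'}\!\!\int\psi\,q_s\,dx\,ds.$$

**Lemma D.1.** Let $\Xi$ be a Poisson process of constant intensity $\lambda$. There is an event of overwhelming probability, determined by $\Xi\cap\mathcal W$, on which the following hold for every $\xi$ with $|\xi|\le n^2$ and $\xi\cap\mathcal W=\Xi\cap\mathcal W$.

(a) For $s\in[\tau,R]$ and each ball $B\subset B(x_0,L^3R)$ of radius $t\ge\ell$,
$$\int_B(|p_s-1|+|q_s|)\lesssim t^d\omega(s).$$

(b) Let $b\le u\le a'$ and $\max\{u,\ell\}\le t\le R$. Let $\zeta$ be Lipschitz and supported in a ball of radius $Ct$ inside $B(x_0,CR)$. Then
$$\Big|\int\zeta q_s\Big|\lesssim\operatorname{Lip}(\zeta)\,t^d\Lambda/s\quad(\tau\le s\le R),\qquad|\mathcal T_u(\zeta)|\lesssim\operatorname{Lip}(\zeta)\,t^d\theta\Lambda.$$

(c) We have $|Q|\lesssim\theta^2R^{d-1}\eta\Lambda$.

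The function $\zeta$ in (b) may depend on $\xi$.

*Proof.* **Step 1. Proof of (a).** Apply Bernstein's inequality for Poisson sums on a polynomial net. W.o.p., $|\Xi\cap\mathcal W|\le n^2$, and each ball in $\mathcal W$ of radius $t\ge\ell$ contains $\lesssim(t/\ell)^d$ points. Also, on $B(x_0,L^3R)$,
$$s^m|\nabla^m(p_s-1)|\lesssim\omega(s),\qquad m=0,1,2,\quad\ell\le s\le R.$$
Here both the individual summands and the variance are at most $C\omega(s)^2$. Points outside $\mathcal W$ contribute negligibly.

The last display proves (a) for $s\ge\ell$, and the point count proves it for $s<\ell$. For a large constant $A_2$, the display also gives
$$|v^\xi_s|+s|\nabla v^\xi_s|\lesssim\omega(s)\quad\text{on }B(x_0,L^3R),\qquad L^{A_2}\ell\le s\le R.\tag{D.2}$$

**Step 2. Proof of (b).** Integration by parts gives $\int\zeta q_s=s\int(p_s-1)\nabla\zeta$. The first bound follows from (a) and (D.1).

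For the second, it remains to estimate $\int_b^u\int(\zeta\circ g^\xi_{s,u}-\zeta)q_s$. Points $x$ farther than $Ls$ from $\xi$ contribute negligibly. The other trajectories have speed at most $L^2$, by Lemma C.1. Only starting points in a ball of radius $2L^2t$ therefore matter.

The speed bound and (D.2) show that these trajectories move by $\lesssim\int_b^u\omega\le\theta\ell$. By (a), the integral is
$$\lesssim\operatorname{Lip}(\zeta)\,t^d(\theta\ell)^2\lesssim\operatorname{Lip}(\zeta)\,t^d\theta\Lambda.$$

**Step 3. The quadratic term has a local version with mean zero.** For a vector field $H$, define
$$S_u(H)=\lambda^{-1}\sum_{y\in\Xi}\int_b^u\!\!\int_{|w|\le L}\big(H(x_u)\cdot\dot x_u\big)\,w\,d\gamma(w)\,ds.$$
In each summand, the trajectory starts from $y+sw$ at level $s$ and is computed from the finite set $\Xi\cap B(y,L^3u)$. The summand is set to zero if that set has more than $n^2$ points.

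For bounded $F$,
$$\int Fq_s\,dx=\lambda^{-1}\sum_{y\in\xi}\int F(y+sw)\,w\,d\gamma(w).$$
Apply this to $F=\psi\circ g^\xi_{s,a'}-\psi$ and discard $|w|>L$. Then write $F$ as the integral of the derivative of $\psi$ along the trajectory. Lemma C.1 gives
$$Q=\int_b^{a'}S_u(\nabla\psi)\,du+\text{a negligible term}.\tag{D.3}$$
The integral depends only on $\Xi\cap\mathcal W$.

Mecke's formula [20, Theorem 4.1] states that, for integrable $F$,
$$\mathbb E\sum_{y\in\Xi}F(y,\Xi)=\lambda\int\mathbb EF(y,\Xi\cup\{y\})\,dy.$$
By translation invariance, the law of the bounded pair $(x_u-y,\dot x_u)$ on the right does not depend on $y$. Since $\int\nabla\psi(y+z)\,dy=0$ for every $z$,
$$\mathbb ES_u(\nabla\psi)=0.\tag{D.4}$$

**Step 4. Cancellation at each level.** Fix $u$ and put $t=\max\{u,\ell\}$. Take a partition of unity on $\operatorname{supp}\psi$ by at most $C(R/t)^d$ functions $\chi_i$, each a $t$-bump at a point of $t\mathbb Z^d$. Put $S_{u,i}=S_u(\chi_i\nabla\psi)$. We claim that, on the event of Step 1,
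$$|S_{u,i}|\lesssim(\ell t)^{d/2}\,\frac{\theta\Lambda}{Ru}.\tag{D.5}$$

If $u<L^{A_2}\ell$, only $\lesssim1$ points contribute, each by $\lesssim\ell^d(u-b)/R$. Since $u-b\le\theta u\lesssim\theta\ell^2/u$, this gives (D.5).

If $u\ge L^{A_2}\ell$, take $\xi=\Xi\cap\mathcal W$ and $\zeta=\chi_i\nabla\psi\cdot v^\xi_u$. By Lemma C.1, $S_{u,i}$ differs negligibly from $\mathcal T_u(\zeta)$. By (D.2), $\operatorname{Lip}(\zeta)\lesssim\omega(u)/(Ru)$. Part (b) now gives (D.5).

The variable $S_{u,i}$ depends only on the points within $2L^3t$ of the center of $\chi_i$. These variables therefore split into $\lesssim1$ families, each consisting of independent variables. Their second moments are polynomially bounded, so truncation at the level (D.5) changes their means negligibly. Hoeffding's inequality and (D.4) give, w.o.p.,
$$|S_u(\nabla\psi)|\lesssim(R/t)^{d/2}(\ell t)^{d/2}\frac{\theta\Lambda}{Ru}=\frac{\theta R^{d-1}\eta\Lambda}{u}.$$
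The expected excess over this bound is negligible, uniformly in $u$. By Fubini's theorem and Markov's inequality, the integrated bound holds w.o.p. Now (D.3) proves (c). ∎

### D.2. The actual data

Let $x_s=g_{a,s}(x)$ and $\lambda=n\rho(x_0)$. By Proposition 3.1(c), we may replace $\ell$ by $\lambda^{-1/d}$ at the cost of constant factors. We work on $\Omega$ and take $A$ large. The goal is
$$|\mathcal D(\phi)-\mathcal L(\phi)|\lesssim\frac\lambda n\,\mathcal E,\qquad\mathcal E=\theta^2R^{d-1}\eta\Lambda.$$

By (3.2),
$$\mathcal L(\phi)-\mathcal D(\phi)=\int_b^a\!\!\int\Phi_s\,\nabla g_{s,b}\,J_s,\qquad\Phi_s=\phi\circ g^n_{s,a}-\phi\circ g_{s,a}.\tag{D.6}$$
Irregular points contribute negligibly. Suppose $x'$ is regular and $\Phi_s(x')\ne0$. The teacher trajectory through $x'$ then has spacing $\asymp\ell$ at level $a$ or at level $s$. Lemma C.3 and (3.1) give
$$|\Phi_s(x')|\lesssim\frac1R\,\mathbf 1\{|x'-x_s|\le CR\}\int_s^a\omega.\tag{D.7}$$
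The support statement uses $\ell/R\le L^{-2A/d}$.

**Step 1. Levels above $R$.** For $s\ge R$, Lemma C.2 gives $|J_s|\lesssim(\lambda/n)\omega(s)$ on $B(x_s,CR)$. By (D.1) and (D.7), these levels contribute
$$\lesssim(\lambda/n)R^{d-1}(\theta R\eta)^2\le(\lambda/n)\mathcal E.$$
It remains to treat $b\le s\le a':=\min\{a,R\}$ when $b<R$. At these levels, $|x_s-x_0|\le R$ by Proposition 3.1(a).

**Step 2. Transfer of Lemma D.1.** By Proposition 3.1(b), $\psi=\phi\circ g_{a',a}$ is a deterministic $R$-bump at $x_0$.

On $\mathcal W$ we have $|n\rho/\lambda-1|\le L^5R^{\bar r}$. Consider Poisson processes on $\mathcal W$ with intensities $n\rho$ and $\lambda$. Under the latter, their likelihood ratio has second moment
$$\exp\int_{\mathcal W}\frac{(n\rho-\lambda)^2}\lambda\le\exp\big(CL^{4d+10}R^{2\bar r}/\eta^2\big)\le e,$$
by (3.3). By Cauchy–Schwarz, the event of Lemma D.1 also holds w.o.p. for intensity $n\rho$.

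Our sample is the Poisson process of intensity $n\rho$ on $\mathbb R^d$, conditioned to have $n$ points. The conditioning event has probability at least $c/\sqrt n$. Hence the conclusions of Lemma D.1 hold w.o.p. for $\xi=\{Y_1,\dots,Y_n\}$.

**Step 3. Removing the true velocity.** We have
$$\frac n\lambda\nabla g_{s,b}J_s=q_s+(\nabla g_{s,b}-I)q_s-p_s\nabla g_{s,b}v_s.$$
On $B(x_0,CR)$, both $|\nabla g_{s,b}-I|$ and $|v_s|$ are $\lesssim R^{\bar r}\le\eta$. By (D.7) and Lemma D.1(a), the last two terms contribute, after integration against $\Phi_s$,
$$\lesssim R^{d-1}\eta\Big[\Big(\int_b^a\omega\Big)^2+\int_b^{a'}\!\!\int_s^a\omega(u)\,du\,ds\Big]\le2\mathcal E.$$
The last inequality uses $su\,\omega(u)\le\Lambda$ for $s\le\min\{u,R\}$, which follows from (D.1).

**Step 4. The remaining term.** Put $\psi^n=\phi\circ g^n_{a',a}$. Then
$$\int_b^{a'}\!\!\int\Phi_sq_s=Q+\int_b^{a'}\!\!\int(\psi-\psi\circ g_{s,a'})q_s+\mathcal T_{a'}(\psi^n-\psi).\tag{D.8}$$
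Lemma D.1(c) gives $|Q|\lesssim\mathcal E$.

On $B(x_0,CR)$, Proposition 3.1 gives $|g_{s,a'}-\mathrm{id}|\lesssim\theta R\eta$ and $|\nabla g_{s,a'}-I|\lesssim\theta\eta$. Hence $\operatorname{Lip}(\psi-\psi\circ g_{s,a'})\lesssim\theta\eta/R$. By Lemma D.1(b), the middle term in (D.8) is $\lesssim\mathcal E$.

The last term vanishes if $a\le R$. Otherwise $a'=R$, and the second alternative in Lemma C.3 applies. It shows that $\psi^n$ is supported in $B(x_0,CR)$, and that on this ball
$$|g^n_{R,u}-g_{R,u}|\lesssim\theta R\eta\qquad(R\le u\le a).$$
Lemma C.2 and Proposition 3.1(a) then give
$$\int_R^a|\nabla v^n_u\circ g^n_{R,u}-\nabla v_u\circ g_{R,u}|\,du\lesssim\int_R^a\Big(\frac{\omega(u)}u+\frac{\theta R\eta}{u^2}\Big)du\lesssim\theta\eta.$$
For large $A$, the left-hand side is at most $1$. Grönwall's inequality yields $|\nabla g^n_{R,a}-\nabla g_{R,a}|\lesssim\theta\eta$. Thus $\operatorname{Lip}(\psi^n-\psi)\lesssim\theta\eta/R$, and Lemma D.1(b) bounds the last term in (D.8) by $\lesssim\mathcal E$. ∎

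## Appendix E. Proof of Theorem 3.3

We use three standard properties of the full family of B-splines [22].

- **(S1)** On each mesh cube, the B-splines that do not vanish form a basis for the polynomials of the given coordinate degree.
- **(S2)** They are nonnegative, with $\sum_jB_j=1$ and $\sum_jhjB_j(x)=x$.
- **(S3)** A function with $C^{r+1}$ seminorm $H$ is uniformly within $CHh^{r+1}$ of a spline. Each coefficient of this spline is at most $C$ times the supremum of the function near the corresponding support.

Divide each mesh cube into a fixed number of equal subcubes. By Markov's polynomial inequality, this number can be chosen so that every polynomial in (S1) is, in absolute value, at least half its maximum on some subcube.

Call $x\in[-2L,2L]^d$ *stable at level $a$* if every subcube within distance $L^4h$ of $x$ has $\rho^n_a$-mass between $1/2$ and $3/2$ times its $\rho_a$-mass. Let $\Pi$ be the orthogonal projection onto $\mathscr G$ in $L^2(\rho^n_a)$.

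**Lemma E.1 (Locality of least squares).** If $x$ is stable and $m=\rho_a(x)h^d$, then
$$|\Pi F(x)|\le\frac Cm\max_{|hj-x|\le L^3h}\Big|\int B_jF\rho^n_a\Big|+e^{-L^2}\|F\|_{L^2(\rho^n_a)}.$$

*Proof.* For each mesh cube $I$ within distance $2L^3h$ of $x$, stability and (S1) give
$$\int_I\Big|\sum_jc_jB_j\Big|^2\rho^n_a\asymp m\sum_{j:\,B_j\not\equiv0\text{ on }I}|c_j|^2.\tag{E.1}$$
Let $\Gamma$ be the Gram matrix of the B-splines in $\mathscr G$ with $|hj-x|\le L^3h$. Its spectrum lies in $[cm,Cm]$, and $\Gamma_{jj'}=0$ for $|j-j'|>C$. The Neumann series gives, as in [21],
$$|(\Gamma^{-1})_{jj'}|\le Cm^{-1}e^{-c|j-j'|}.$$

Solve the normal equations on this block, moving the adjacent coefficients to the right-hand side. By (E.1), those coefficients are at most $Cm^{-1/2}\|F\|\le e^{CL^2}\|F\|$. Their effect at $x$ carries a factor $e^{-cL^3}$, which proves the lemma. ∎

Define the error profile
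$$\varepsilon(\ell)=h^{r+1}+\ell\min\{1,\ell/h\}^{d/2-1}+\ell^2/K.$$
Consider one step, with $a=s_k$, $b=s_{k+1}$ and $b^+=\max\{b,\tau\}$. Then $\log(a/b^+)=\theta$, with $1/n\le\theta\lesssim1/K$ and $\tau\le\theta h^{r+1}$. Below, $\mathcal D$ and $\mathcal L$ refer to the jump from $a$ to $b^+$.

We first show that w.o.p., simultaneously for all steps and all $|x|\le L$,
$$|\bar g_k(x)-g_{a,b}(x)|\lesssim\theta\,\varepsilon(\ell_a(x)).\tag{E.2}$$

**Step 1. Stability.** Fix a large constant $A_3$, and call $x$ *dense* if $\ell_a(x)\le L^{-A_3}\max\{a,h\}$. Dense points satisfy $|x|\le C\sqrt L$ and $m=\rho_a(x)h^d\ge n^{-2}$.

W.o.p., all dense points are stable. If $a\ge h$, this follows from Lemma C.2. If $a<h$, then $n$ times the $\rho_a^n$-mass of a nearby subcube is a sum of independent $[0,1]$-valued variables. Its mean is at least $cL^{dA_3}$, so Bernstein's inequality applies.

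**Step 2. The normal equations.** Let $x$ be dense, and put $\ell=\ell_a(x)$. For $|hj-x|\le L^3h$, we claim that
$$|\mathcal D(B_j)|\lesssim m\,\theta\,\varepsilon(\ell).\tag{E.3}$$
Both $\ell$ and $m$ are comparable to their values at $hj$, so only polynomially many events are involved. If $\ell>L^{-A_3}h$, then $\ell\lesssim\varepsilon(\ell)$, and (C.1) proves the claim. Assume now that $\ell\le L^{-A_3}h$.

*The linear term.* Write $\mathcal L(B_j)=n^{-1}\sum_i\zeta(Y_i)$, where $\mathbb E\zeta(Y)=0$. For $|y|\le L$, up to a negligible term,
$$|\zeta(y)|\lesssim\int_{b^+}^a\kappa_s(y)\,ds,\qquad\kappa_s(y)=\int_{B(g_{a,s}(hj),Ch)}k_s(x',y)\,dx'.$$
Here $\kappa_s\le C\min\{1,(h/s)^d\}$ and $\mathbb E\kappa_s(Y)\le Cm$. After truncation to $|y|\le L$, the function $\zeta$ therefore has supremum $\lesssim\theta h$ and $L^2(\mu)$-norm $\lesssim\theta h\sqrt m$. Since $nm=(h/\ell)^d\ge1$, Bernstein's inequality gives, w.o.p.,
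$$|\mathcal L(B_j)|\lesssim m\,\theta h(\ell/h)^{d/2}\le m\,\theta\,\varepsilon(\ell).$$

*The remainder.* Define $R_*$ by $(\ell/R_*)^{d/2}=L^{A+1}R_*^{\bar r}$, and put $R=\min\{h,R_*\}$. Then $R_*\le\ell^{d/(d+2\bar r)}\le n^{-c}$, and (3.3) holds at all points near $\operatorname{supp}B_j$.

A partition of unity writes $B_j$ as a sum of at most $C(h/R)^d$ deterministic $R$-bumps. With $\eta=(\ell/R)^{d/2}$, Theorem 3.2 gives
$$|\mathcal D(B_j)-\mathcal L(B_j)|\lesssim m\,\theta^2\eta\big(\ell^2/R+R\eta\big).$$
There are three cases.

- If $R=h$, the right-hand side is $\lesssim m\theta h(\ell/h)^{d/2}$.
- If $R<h$ and $r\le1$, then $\eta\lesssim R^r$, and it is $\lesssim m\theta h^{r+1}$.
- If $R<h$ and $r>1$, then $\eta\lesssim R$, and it is $\lesssim m\theta^2(\ell^2+R^3)$.

In the last case, $R^3\le\ell^{3d/(d+2)}$. This is at most $\ell^2$ when $d\ge4$. It is at most $\ell^{d/2}\le h(\ell/h)^{d/2}$ when $d\le4$. Thus (E.3) holds in every case.

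**Step 3. Proof of (E.2).** By (S3) and Proposition 3.1(b), there is $\tilde g\in\mathscr G$ with $\|\tilde g\|_\infty\lesssim1$ and
$$|\tilde g-g_{a,b^+}|\lesssim\theta h^{r+1}\quad\text{on }B(0,L/2).$$
We have $\widehat g_k-\tilde g=\Pi(g^n_{a,b}-\tilde g)$. Apply Lemma E.1 to the decomposition
$$g^n_{a,b}-\tilde g=(g^n_{a,b}-g^n_{a,b^+})+(g^n_{a,b^+}-g_{a,b^+})+(g_{a,b^+}-\tilde g).$$
The first term is controlled by (C.2), and the second by (E.3). Since $|g_{a,b}(x)-g_{a,b^+}(x)|\lesssim\tau$, we obtain (E.2) for $\widehat g_k$ at dense points.

Next apply the lemma with $\tilde g$ replaced by the spline that equals the identity on $B(0,L/2)$. By (C.2), $|\widehat g_k(x)-x|\le CL(a-b)$. Clipping is therefore inactive at dense points.

If $x$ is not dense and $|x|\le L$, clipping bounds the error by
$$\lesssim a-b\le\theta a+\tau\lesssim\theta\,\varepsilon(\ell_a(x)).$$
This completes the proof of (E.2).

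**Step 4. Composition.** For a seed $z$, let $\widehat x_0=z$, $\widehat x_{k+1}=\bar g_k(\widehat x_k)$ and $x_k=g_{2,s_k}(z)$. Put $\ell=\ell_2(z)$. Telescoping through the true flow maps gives
$$|\widehat x_i-x_i|\le C\sum_{k<i}|\bar g_k(\widehat x_k)-g_{s_k,s_{k+1}}(\widehat x_k)|.$$
We claim that, for $|z|\le L$,
$$|\bar g_k(\widehat x_k)-g_{s_k,s_{k+1}}(\widehat x_k)|\lesssim\theta\varepsilon(\ell),\qquad|\widehat x_k-x_k|\lesssim\varepsilon(\ell).\tag{E.4}$$

Suppose first that $\ell\le L^{-A_4}$ for a large constant $A_4$. As long as $|\widehat x_k-x_k|\le1/L$, we have $\ell_{s_k}(\widehat x_k)\asymp\ell$. By (E.2) and $K\theta\lesssim1$, the accumulated error is at most $L^C\varepsilon(\ell)<1/L$. Induction proves (E.4).

If $\ell>L^{-A_4}$, then $1\lesssim\varepsilon(\ell)$, and clipping alone gives (E.4).

Finally, $\varphi_1(z)\ell_2(z)^d\le1/n$, and the square of the middle term of $\varepsilon(\ell)$ is at most $\ell^dh^{2-d}$. Also $\varphi_1\ell_2^4\le n^{-4/d}+n^{-1}$. Hence
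$$\int_{|z|\le L}\varepsilon(\ell_2(z))^2d\gamma(z)\lesssim h^{2r+2}+\frac{h^{2-d}}n+\frac{n^{-4/d}}{K^2}.\tag{E.5}$$
The first two terms are equal. The deterministic bound $|\widehat G_K(z)-G^*(z)|\le C(L^2+|z|)$ handles the exceptional event and the region $|z|>L$. This proves the stated rate.

When $K=1$, we have $\rho^n_2=\varphi_1$, so every point of $[-2L,2L]^d$ is stable. On $\Omega$, Lemma E.1 and $|G^n|\le L$ give $\|\widehat g_0\|_\infty\le CL$. Clipping is thus inactive for $|z|\le L$, and larger seeds contribute negligibly. Off $\Omega$, use $\|\widehat g_0\|_{L^2(\gamma)}^2\le m_2(\mu_n)$ and Cauchy–Schwarz. ∎

## Appendix F. Proof of Theorem 3.4

Integrating $|x|^2-|x'|^2\le2x\cdot(x-x')$ against an optimal coupling gives
$$m_2(\mu)-m_2(\nu)\le2\sqrt{m_2(\mu)}\,W_2(\mu,\nu).\tag{F.1}$$

**(a)** Since $\rho\le C$, the balls of radius $cn^{-1/d}$ around the data carry at most half of the mass of $\mu$. Hence $W_2(\mu_n,\mu)\ge c_0n^{-1/d}$ for a constant $c_0>0$.

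**(b)** Letting $t\uparrow1$ in (3.4) gives $\langle\widehat g,G^n-\widehat g\rangle_{L^2(\gamma)}\ge0$. Put $w=W_2(\widehat g_\sharp\gamma,\mu)$. By (a) and the triangle inequality,
$$m_2(\mu_n)-m_2(\widehat g_\sharp\gamma)\ge\|G^n-\widehat g\|^2_{L^2(\gamma)}\ge W_2^2(\mu_n,\widehat g_\sharp\gamma)\ge(c_0n^{-1/d}-w)_+^2.$$
Take expectations and use $\mathbb Em_2(\mu_n)=m_2(\mu)$. By (F.1) and Jensen's inequality,
$$2\sqrt{m_2(\mu)}\,\mathbb Ew\ge(c_0n^{-1/d}-\mathbb Ew)_+^2.$$
This implies $\mathbb Ew\ge cn^{-2/d}$.

**(c)** This is the standard argument; compare [12]. Fix a nonzero smooth function $\chi$ with integral zero and compact support in $(0,1)^d$. Let $\chi_i(x)=\chi((x-z_i)/h)$ be $\asymp h^{-d}$ copies with disjoint supports in $[0,1]^d$. For a small constant $c_1$, all the densities
$$\varphi_\sigma+c_1h^r\sum_i\epsilon_i\chi_i,\qquad\epsilon_i\in\{-1,1\},$$
belong to $\mathcal P_r$.

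Test two of them against the $C$-Lipschitz function $h\sum_i(\epsilon_i-\epsilon_i')\chi_i$. Their $W_2$ distance is then at least $ch^{r+1+d}$ times the Hamming distance between their sign vectors. Changing one sign gives an $n$-sample Kullback–Leibler divergence of at most $Cc_1^2nh^{2r+d}\le1$.

Assouad's lemma [23, Theorem 2.12] says that, under this divergence bound, every estimator misidentifies a constant fraction of the signs in expectation for some sign vector. Apply it to the member of the family nearest to $\widehat\mu$. This gives the lower bound $ch^{r+1}$.

**(d)** Here $g_{a,b}(x)=(\Delta_b/\Delta_a)^{1/2}x$, with $\Delta_s$ as in Appendix B, and $G^*=\sigma\,\mathrm{id}$. Put $\epsilon=n^{-2/d}/K\ge h^{r+1}$. For the step from $a=s_k$ to $b=s_{k+1}$, define
$$D_k=g^n_{a,b}-g_{a,b},\qquad\delta_k=\bar g_k-g_{a,b},\qquad w_k=(\Delta_a\Delta_b)^{-1/2},$$
$$I_k=\int x\cdot D_k\,\rho^n_a\,dx,\qquad\widehat I_k=\int x_k(z)\cdot\delta_k(\widehat x_k(z))\,d\gamma(z).$$

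Let $U_k=\Delta_{s_k}^{-1/2}g^n_{2,s_k}$. Expanding squares in $L^2(\gamma)$ gives
$$\sigma^{-2}m_2(\mu_n)-d=2\sum_kw_kI_k+\sum_k\|U_{k+1}-U_k\|^2,\tag{F.2}$$
$$\sigma^{-2}m_2((\widehat G_K)_\sharp\gamma)-d=2\sum_kw_k\widehat I_k+\sigma^{-2}\|\widehat G_K-G^*\|^2.\tag{F.3}$$
The left-hand side of (F.2) has mean zero. By (a), its last sum is at least $\|U_K-U_0\|^2/K\ge c\epsilon$. It remains to compare $I_k$ with $\widehat I_k$. We claim that
$$\mathbb E|I_k-\widehat I_k|\lesssim\theta\epsilon^2/h.\tag{F.4}$$
Exceptional events and Gaussian tails contribute negligibly, by Cauchy–Schwarz.

Let $\chi=\sum hjB_j\in\mathscr G$, where the sum runs over $j$ with $\ell_a(hj)\le L^{-A_5}h$ and $A_5$ is large. By (S2), $\chi(x)=x$ except where $h\lesssim\ell_a(x)$. Clipping is inactive near $\operatorname{supp}\chi$, so the normal equations give
$$\int\chi\cdot D_k\,\rho^n_a=\int\chi\cdot\delta_k\,\rho^n_a.$$
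Three comparisons connect the two sides to $I_k$ and $\widehat I_k$.

1. Replace $x$ by $\chi(x)$ in $I_k$, and $x_k$ by $\chi(x_k)$ in $\widehat I_k$. On the affected region, $\ell_a\rho_a\lesssim h^{1-d}/n=h^{2r+1}$. By (C.1), (C.2), (E.4) and $\mathbb E\rho_a^n=\rho_a$, the expected cost is $\lesssim\theta h^{2r+1}\le\theta\epsilon^2/h$.

2. Replace $\rho^n_a$ by $\rho_a$ in $\int\chi\cdot\delta_k\,\rho^n_a$. On each mesh cube in $\operatorname{supp}\chi$, the function $\chi\cdot\delta_k$ is a polynomial of bounded degree and size $\lesssim\theta\varepsilon(\ell_a)$. Apply Bernstein's inequality to a fixed basis of rescaled monomials. The error per unit $\rho_a$-mass is w.o.p.
$$\lesssim\theta\varepsilon(\ell_a)(\ell_a/h)^{d/2}\le\theta\varepsilon(\ell_a)^2/h.$$

3. Replace $\delta_k(x_k)$ by $\delta_k(\widehat x_k)$ when $x_k\in\operatorname{supp}\chi$. By (E.4), the two points are at distance $\lesssim\varepsilon(\ell_a)$, and within $h$ of each other for large $A_5$. Markov's polynomial inequality and (E.2) give $|\nabla\delta_k|\lesssim\theta\varepsilon(\ell_a)/h$ there. The cost is again $\lesssim\theta\varepsilon(\ell_a)^2/h$ per unit mass.

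Integrating the last two costs by (E.5) proves (F.4). Now subtract (F.3) from (F.2), take expectations, and use Theorem 3.3:
$$\mathbb E\big[m_2(\mu)-m_2((\widehat G_K)_\sharp\gamma)\big]\ge c\epsilon-L^C\epsilon^2/h.$$
Since $\epsilon/h\le n^{-1/d}$, the right-hand side is at least $c\epsilon/2$ for large $n$. Inequality (F.1) completes the proof. ∎
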